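\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hY}{\widehat{Y}}

\title{\bf Fair Classification with Many Sensitive Attributes:\\
A Meta-Algorithm with Tight Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is often required to be fair with respect to many overlapping
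attributes. For metrics such as the false discovery rate, each requirement is
non-convex, and the meta-algorithm of Celis, Huang, Keswani and Vishnoi solves
about $\eps^{-m}$ linearly constrained problems to meet $m$ requirements within
$\eps$. We remove the exponential dependence on $m$. For any number of binary
attributes and any combination of the standard metrics, $O(\eps^{-2})$ problems
give the same accuracy and fairness guarantees. This yields a fully polynomial
approximation scheme. For the 80\% rule on false discovery rates with balanced
groups, $O(\eps^{-1/2})$ problems suffice. Both counts are optimal among
black-box reductions. For attributes with three or more values, the same
algorithm matches the accuracy of the best classifier obeying the $\tau$-rule
and obeys the $\tau^2$-rule within $\eps$. We show that replacing $\tau^2$ by any
larger constant is NP-hard.
\end{abstract}

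\section{Introduction}

Automated decisions about credit, bail and medical care are routinely examined
for disparities between groups. One common test is \emph{predictive parity},
which asks that a prediction be about equally reliable for every
group~\cite{Chouldechova}. The test is seldom applied to just one attribute. A
lender may have to pass it for sex, disability, veteran status and an age
threshold, and for each of several minorities against the rest of the
population.

Celis, Huang, Keswani and Vishnoi~\cite{CHKV} gave a general algorithm for such
requirements. Each of their constraints names a metric and an attribute, and
demands that the smallest group rate be at least $\tau$ times the largest. For
every constraint they guess the smallest rate to within $\eps$, which leaves a
problem with linear constraints. With $m$ constraints there are
$\prod_{i\le m}\lceil\tau_i/\eps\rceil$ guesses
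\cite[Theorems~3.1 and~C.3]{CHKV}, so their guarantee is polynomial only for
constant $m$. Ten binary attributes, one metric, $\tau=0.8$ and $\eps=0.01$
already give $80^{10}$ subproblems.

We show that one guess per \emph{metric} is enough, however many binary
attributes there are. In the example above this leaves $400$ subproblems. The
quantity to guess is the rate $t$ on the whole population. The reason is easiest
to see for an additive constraint. If two complementary groups have rates
$q_j=N_j/D_j$, where $N_j$ and $D_j$ are affine in the classifier, then
\begin{equation}\label{eq:intro}
N_1-tD_1=(q_1-q_2)\,\frac{D_1D_2}{D_1+D_2}.
\end{equation}
The last factor is concave. So once $t$ is fixed, the condition
$|q_1-q_2|\le\delta$ is convex, and the same $t$ serves every attribute. The
$\tau$-rule has a similar hidden convexity, and for $\tau<1$ it has enough
curvature to permit a much coarser grid for $t$.

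Section~\ref{sec:reduction} turns this into a reduction, and
Section~\ref{sec:algorithm} derives guarantees on running time and on learning
from samples. Section~\ref{sec:optimal} gives matching lower bounds. In
particular, the problem changes character between two and three groups per
attribute: with three groups the threshold achievable in polynomial time is
exactly $\tau^2$, unless $\mathrm{P}=\mathrm{NP}$. Table~\ref{tab:results}
summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Number of subproblems for $m$ constraints with a common threshold
$\tau\ge1/2$. The bound in \cite{CHKV} is $\lceil\tau/\eps\rceil^m$ in every row,
with the $\tau$-rule. Here $r$ counts distinct fractional metrics ($r\le2$ for
the standard ones), and $\sigma$ bounds the share of each group from below. All
rules are met within $\eps$.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
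Attributes & Subproblems & Rule met & Matching bound\\
\midrule
binary & $\lceil4/\eps\rceil^r$ & $\tau$ & count (Theorem~\ref{thm:calls})\\
binary, $\sigma$-balanced & $\lceil4/\sqrt{\eps\sigma(1-\tau)}\rceil^r$ & $\tau$
 & count (Theorem~\ref{thm:calls})\\
arbitrary & $\lceil4/\eps\rceil^r$ & $\tau^2$ & rule (Theorem~\ref{thm:three})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is \cite{CHKV}. We take from it the model, the form of the
guarantee, and the plan of covering the fair classifiers by polyhedra.
Narasimhan et al.~\cite{Narasimhan} point out that its number of subproblems
grows exponentially. The recent method of Jiang and Dobriban~\cite{JD} also
searches a grid with one coordinate per fractional constraint. Hsu et
al.~\cite{Hsu} handle the non-convexity by mixed-integer programming. To our
knowledge, no earlier algorithm with a global guarantee handles approximate
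predictive parity for a growing number of overlapping attributes in polynomial
time.

A second line of work concerns \emph{exact} parity, $\tau=1$. All groups then
share the population rate, and fixing it makes the constraints linear. This is
used by Nilforoshan et al.~\cite{Nilforoshan}, and related searches over a common
rate appear in \cite{Baumann,Zeng}. Benger and Ligett~\cite{BL} solve exact
sufficiency for disjoint groups when the classifier may use group membership. For
$\tau<1$ the group rates are not determined by the population rate. Our
contribution is to show that fixing it still suffices for two groups, and to
find exactly what is lost for more.

For linear metrics, such as statistical parity and equalized odds, the feasible
set is convex and many overlapping groups can be
handled~\cite{Agarwal,Kearns,Yang}. Generalization bounds for fractional metrics
appear in \cite{CHKV21}, and our statistical argument is of the same kind.

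We also borrow three tools from global optimization. Chord approximation with
quadratic error is used by Vavasis~\cite{Vavasis}. Hiding one of many points, no
two of which can be reached by the same cut, is a familiar lower-bound device in
mixed-integer convex optimization; see, e.g., \cite{BO}. The gadget in
Appendix~\ref{app:exact} is a version of Matsui's~\cite{Matsui}.

\section{Background and Notation}

Let $\Im$ be a distribution of $(X,Z,Y)$, where $X\in\calX$ is the feature
vector, $Z=(Z_1,Z_2,\dots)$ lists the sensitive attributes, and $Y\in\{0,1\}$ is
the label. A classifier is a function $f:\calX\to[0,1]$. Its prediction $\hY$ is
$1$ with probability $f(X)$, using fresh randomness. Attributes that may be used
for prediction are included in $X$. We write $\err(f)=\Pr[\hY\ne Y]$. The set
$\calF$ of allowed classifiers is arbitrary; for example, it may contain only
deterministic ones.

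\begin{definition}[\textbf{Metrics and group rates}]
A metric is a pair of events $(\calE,\calE')$ determined by $(X,Z,Y,\hY)$. For an
attribute that partitions the population into groups $G_1,\dots,G_p$, put
\[
N_j=\Pr[\calE,\calE',G_j],\qquad D_j=\Pr[\calE',G_j],\qquad q_j=N_j/D_j .
\]
The metric is \textbf{linear} if $\calE'$ does not involve $\hY$, and
\textbf{fractional} otherwise. Its \textbf{complement} is $(\neg\calE,\calE')$.
\end{definition}

The numbers $N_j$ and $D_j$ are affine in $f$, and $0\le N_j\le D_j$. The totals
$N=\sum_jN_j$ and $D=\sum_jD_j$, and hence the \emph{population rate} $t=N/D$,
depend on the metric but not on the attribute. Define
\[
\viol_\tau(q)=\tau\max_jq_j-\min_jq_j .
\]
Groups with $D_j=0$ are omitted here, as happens when denominators are cleared
in \cite{CHKV}. If all groups are omitted, the value is $0$. The
\emph{$\tau$-rule} is the condition $\viol_\tau(q)\le0$.

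We are given $m$ constraints. Constraint $i$ consists of a metric, an attribute
and a threshold $\tau_i\in(0,1]$, and has rate vector $q^{(i)}(f)$. It is
\emph{binary} if its attribute has two values. The goal is
\begin{equation}\tag{$\rho$-Fair}\label{eq:fair}
\OPT=\inf\bigl\{\err(f):\ f\in\calF,\ \viol_{\tau_i}(q^{(i)}(f))\le0
\text{ for all }i\in[m]\bigr\}.
\end{equation}

Let $r$ be the number of distinct fractional metrics among the constraints,
counting a metric and its complement once. Of the eleven metrics in
\cite[Table~1]{CHKV}, which we call \emph{standard}, seven are linear. The other
four form two complementary pairs: the false discovery rate
$\Pr[Y=0\mid\hY=1]$ with the positive predictive rate, and the false omission
rate $\Pr[Y=1\mid\hY=0]$ with the negative predictive rate. Thus $r\le2$ for
standard metrics, for every $m$.

\begin{definition}[\textbf{Classification with linear constraints}]
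A \textbf{Lin-Fair} program minimizes $\err(f)$ over $f\in\calF$ subject to
finitely many linear inequalities in the numbers $N_j(f),D_j(f)$ and possibly in
auxiliary variables. A $\beta$-approximate algorithm returns a feasible
classifier whose error is at most $\beta$ times the infimum, or correctly reports
infeasibility.
\end{definition}

The subproblems of \cite{CHKV} are the Lin-Fair programs with inequalities
$\ell_jD_j\le N_j\le u_jD_j$. Ours may couple the two groups of an attribute.
Both kinds are linear moment constraints as in \cite{Agarwal}, and both are
linear programs when $\calF=[0,1]^\calX$.

We call $\calF$ \emph{$\sigma$-balanced} if $D_j(f)\ge\sigma D(f)$ for all
$f\in\calF$ and all groups of all fractional constraints. For the false discovery
rate, this says that each group receives at least a $\sigma$ share of the
positive predictions. The condition is linear. So if only an optimal classifier
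is known to satisfy it, we can add it to every subproblem. Lower bounds
$D_j\ge\lambda$ can be added in the same way.

\section{Theoretical Results}

We first give the reduction, then the algorithms that follow from it, and then
the lower bounds. The longer proofs are in Sections~\ref{sec:systems}
and~\ref{sec:lower}.

\subsection{Reduction from \ref{eq:fair} to Lin-Fair}\label{sec:reduction}

Put $\tau_i'=\tau_i$ if constraint $i$ is linear or binary, and
$\tau_i'=\tau_i^2$ otherwise.

\begin{theorem}[\textbf{Reduction with one guess per metric}]\label{thm:main}
Suppose \ref{eq:fair} is feasible. Let $A$ be a $\beta$-approximate algorithm for
Lin-Fair, let $\eps\in(0,1]$, and let $T=\lceil4/\eps\rceil$. Algorithm~1 calls
$A$ at most $T^r$ times and returns $f\in\calF$ such that
\begin{enumerate}
\item $\err(f)\le\beta\cdot\OPT$;
\item $\viol_{\tau_i'}(q^{(i)}(f))\le\eps$ for every $i\in[m]$.
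\end{enumerate}
If all fractional constraints are binary with $\tau_i\le\tau$, and $\calF$ is
$\sigma$-balanced, then the same holds with
\begin{equation}\label{eq:T}
T=\left\lceil4\min\left\{\frac1\eps,\
\frac1{\sqrt{\eps\sigma(1-\tau)}}\right\}\right\rceil
\qquad(\text{where }1/0=\infty).
\end{equation}
\end{theorem}

The grid for the population rate is
\[
t_k=\Bigl(\frac{2kT}{T^2+k^2}\Bigr)^2,\qquad k=0,\dots,T,
\]
which increases from $0$ to $1$. A \emph{cell} is an interval $[t_{k-1},t_k]$ or
its reflection $[1-t_k,1-t_{k-1}]$. The following lemma, proved in
Section~\ref{sec:systems}, carries the argument.

\begin{lemma}[\textbf{Linear system for one constraint}]\label{lem:system}
Let $T\ge4$. For every cell $J$, threshold $\tau\in(0,1]$ and $p\ge2$, there is
an explicit system $S(J,\tau,p)$ of $O(T+p)$ linear inequalities such that the
following hold for all numbers $0\le N_j\le D_j$, $j\in[p]$.
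\begin{enumerate}
\item If $\viol_\tau(q)\le0$ and $N=tD$ for some $t\in J$, then the system holds.
\item If $p=2$, the system implies $\viol_\tau(q)\le4/T$.
\item If $p=2$, $\tau<1$ and $D_1,D_2\ge\sigma D$ with $\sigma>0$, the system
implies $\viol_\tau(q)\le12/(T^2\sigma(1-\tau))$.
\item If $p\ge3$, the system implies $\viol_{\tau^2}(q)\le2/T$.
\end{enumerate}
\end{lemma}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} Input: the constraints, an integer $T\ge4$, and $A$.
\begin{enumerate}
\item Enumerate the $T^r$ ways to assign an interval $[t_{k-1},t_k]$ to each of
the $r$ fractional metrics. Give the complement of a metric the reflected
interval.
\item For each assignment, call $A$ on the following program. For a linear
constraint, impose $q_j\ge\tau_iq_{j'}$ for all pairs of defined rates. For a
fractional constraint with $p$ groups, impose $S(J,\tau_i,p)$, where $J$ is the
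cell of its metric.
\item Return the classifier of smallest error among those found.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The denominators of a linear metric do not depend on $f$, so each program is a
Lin-Fair program. Let $g$ be feasible for \ref{eq:fair}. Assign to each metric an
interval containing the population rate of $g$, chosen arbitrarily if $D(g)=0$.
By part~1 of Lemma~\ref{lem:system}, $g$ is feasible for the resulting program.
Hence $\err(f)\le\beta\cdot\err(g)$, and we take the infimum over $g$.

The output is feasible for one of the programs. It therefore satisfies the linear
constraints exactly, and parts~2--4 of the lemma bound the other violations by
$\eps$ for the stated values of $T$.
\end{proof}

\begin{remark}
If $\tau_i=1$, then $\tau_i'=\tau_i$ for any number of groups. If the full
threshold $\tau_i<1$ is wanted for a few non-binary constraints, the guesses of
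\cite{CHKV} can be made for those constraints alone. Each multiplies the number
of calls by $\lceil\tau_i/\eps\rceil$.
\end{remark}

\subsection{Algorithm for \ref{eq:fair}}\label{sec:algorithm}

Call an instance \emph{explicit} if $\Im$ is given as a finite list of points
with rational probabilities, the thresholds are rational, and
$\calF=[0,1]^\calX$.

\begin{corollary}[\textbf{Fully polynomial approximation scheme}]\label{cor:fptas}
For feasible explicit instances with standard metrics, a randomized classifier
with $\err(f)\le\OPT$ and $\viol_{\tau_i'}(q^{(i)}(f))\le\eps$ for all $i$ can be
computed in time polynomial in the input length and $1/\eps$. The number of
attributes and constraints is unrestricted.
\end{corollary}

\begin{proof}
There are at most $\lceil4/\eps\rceil^2$ calls. By the formulas in
Section~\ref{sec:systems}, each is a rational linear program of polynomial size
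in the variables $f(x)$. It can be solved exactly in polynomial time, so
$\beta=1$.
\end{proof}

Now suppose we only have an estimate $\widehat\Im$ of $\Im$. Hats denote
quantities computed under $\widehat\Im$. Let $\zeta$ be a known bound, uniform
over $f\in\calF$, on the estimation error in $\err(f)$ and in all $N_j(f)$ and
$D_j(f)$. Any bound on the total variation distance will do.

\begin{theorem}[\textbf{Guarantee under an estimated distribution}]\label{thm:est}
Let $f^\star\in\calF$ be feasible for \ref{eq:fair} under $\Im$, with
$D_j(f^\star)\ge\lambda>0$ for every group of every constraint, and let
$\zeta\le\lambda/4$. Given $\lambda$ and $\zeta$, exactly solving
$\lceil4/\eps\rceil^r$ Lin-Fair programs under $\widehat\Im$ yields $f\in\calF$
whose rates under $\Im$ are all defined and satisfy
\[
\err(f)\le\err(f^\star)+2\zeta,\qquad
\viol_{\tau_i'}(q^{(i)}(f))\le\eps+8\zeta/\lambda\quad(i\in[m]).
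\]
\end{theorem}

\begin{proof}
If $0\le N\le D$, $D>0$, $D'\ge\lambda$ and $|N-N'|,|D-D'|\le s$, then
\begin{equation}\label{eq:ratio}
\Bigl|\frac ND-\frac{N'}{D'}\Bigr|
=\frac{|(N/D)(D'-D)+N-N'|}{D'}\le\frac{2s}\lambda .
\end{equation}
Modify Algorithm~1 as follows. For a linear constraint, impose
$\widehat q_j\ge\tau_i\widehat q_{j'}-4\zeta/\lambda$. For a fractional
constraint, impose its system on auxiliary variables $N_j',D_j'$ subject to
\[
0\le N_j'\le D_j',\quad D_j'\ge\lambda,\quad
|N_j'-\widehat N_j(f)|\le\zeta,\quad|D_j'-\widehat D_j(f)|\le\zeta .
\]
Then $f^\star$ is feasible for one program: take its true statistics as the
auxiliary variables, and use \eqref{eq:ratio} with $s=\zeta$ for the linear
constraints. So $\widehat\err(f)\le\widehat\err(f^\star)$, which gives the first
claim.

For a fractional constraint, the true statistics of $f$ are within $2\zeta$ of
the auxiliary ones. Thus $D_j(f)\ge\lambda/2$, and by \eqref{eq:ratio} each true
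rate is within $4\zeta/\lambda$ of $N_j'/D_j'$. Lemma~\ref{lem:system} now gives
the second claim. For a linear constraint, \eqref{eq:ratio} bounds the true
violation by $4\zeta/\lambda+4\zeta/\lambda$.
\end{proof}

Unlike in \cite[Theorem~3.4]{CHKV}, the competitor $f^\star$ need not satisfy a
tightened rule; we assume the bound $\lambda$ instead. For example, let $\calF$
consist of the mixtures of a class of VC dimension $d$, and let there be $P$
constraint--group pairs. By uniform convergence, the empirical distribution of
$O((d+\log(P/\delta))/(\lambda\eps)^2)$ samples has $\zeta\le\lambda\eps/8$ with
probability at least $1-\delta$.

\subsection{Optimality of the Guarantees}\label{sec:optimal}

The loss from $\tau$ to $\tau^2$ is unavoidable as soon as attributes may take
three values.

\begin{theorem}[\textbf{Sharp threshold for three groups}]\label{thm:three}
Fix rationals $\tau\in(0,1)$ and $\eta\in(0,1/2)$. Consider explicit instances
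whose constraints all concern the false discovery rate, with threshold $\tau$ and
at most three groups. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item Some deterministic classifier has all rates defined, satisfies every
constraint, and has error at most $\eta$.
\item The only classifier satisfying the $(\tau^2+\eta)$-rule for every attribute
is $f\equiv0$, and its error is at least $1-\eta$.
\end{enumerate}
Consequently, unless $\mathrm P=\mathrm{NP}$, Corollary~\ref{cor:fptas} fails if
$\tau^2$ is replaced by any larger constant, even if the error may be any
constant multiple of $\OPT$.
\end{theorem}

Next we consider the number of calls. A \emph{black-box reduction} knows $\Im$
and the constraints, learns about $\calF$ only through an exact Lin-Fair oracle,
and must output a member of $\calF$. It may be adaptive and randomized, and its
programs may be arbitrarily large. Algorithm~1 and the reduction of \cite{CHKV}
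are of this type.

\begin{theorem}[\textbf{Optimal number of calls}]\label{thm:calls}
There are absolute constants $c,\eps_0>0$ with the following property. Let
$r\in\{1,2\}$, $\tau\in[1/2,1]$, $\sigma\in[0,1/8]$ and $0<\eps\le\eps_0$, and
define $T$ by \eqref{eq:T}. There are a distribution and binary constraints with
threshold $\tau$, on the false discovery rate and (if $r=2$) the false omission
rate, for which the following holds. Suppose that, on every $\sigma$-balanced
$\calF$ containing a feasible classifier, a black-box reduction outputs with
probability at least $1/2$ a classifier with all violations at most $\eps$. Then
it makes at least $cT^r$ calls in the worst case.
\end{theorem}

Finally, the parameter $\eps$ cannot be removed even for explicit instances.
The proof is in Appendix~\ref{app:exact}.

\begin{theorem}[\textbf{Hardness of high precision}]\label{thm:exact}
Unless $\mathrm P=\mathrm{NP}$, the guarantee of Corollary~\ref{cor:fptas} cannot
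be achieved in time polynomial in the input length and $\log(1/\eps)$. This holds
even for binary false discovery constraints with $\tau=1$.
\end{theorem}

\section{Details of Section~\ref{sec:reduction}: The Linear Systems}
\label{sec:systems}

We prove Lemma~\ref{lem:system}. Write the cell as $J=[a^2,b^2]$ with
$0\le a<b\le1$. We have $t_k=\sin^2\varphi_k$ for $\varphi_k=2\arctan(k/T)$. Both
$\sin\varphi_k$ and $\cos\varphi_k$ are rational with denominator $T^2+k^2$, so
$a$ and $b$ are rational. Consecutive angles differ by at most $2/T$, and $\sin$,
$\cos$ and their squares are $1$-Lipschitz. Hence
\begin{equation}\label{eq:cell}
b-a\le2/T,\qquad b^2-a^2\le2/T .
\end{equation}
All inequalities below are homogeneous, so they hold when $D=0$. We assume $D>0$
and put $t=N/D$.

\subsection{A Polyhedral Harmonic Mean}

For $u,v\ge0$ let $H(u,v)=uv/(u+v)$, with $H(0,0)=0$. For all real $u,v$ let
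\[
H_T(u,v)=\min_{\theta\in\Theta}\bigl(\theta^2u+(1-\theta)^2v\bigr),\qquad
\Theta=\Bigl\{\frac{k^2}{2T^2},\ 1-\frac{k^2}{2T^2}:\ 0\le k\le T\Bigr\}.
\]
Put $\gamma=4/T^2$. We need a relative error bound, since a group may be
arbitrarily small.

\begin{lemma}\label{lem:H}
For $u,v\ge0$, we have $H(u,v)\le H_T(u,v)\le(1+\gamma)H(u,v)$.
\end{lemma}

\begin{proof}
By homogeneity assume $u+v=1$. Then $H(u,v)=v(1-v)$ and
$\theta^2u+(1-\theta)^2v=H(u,v)+(\theta-v)^2$. By symmetry assume $v\le1/2$, and
take the largest $\theta=k^2/(2T^2)$ not exceeding $v$. Then
$\sqrt v-\sqrt\theta\le1/(\sqrt2\,T)$, so
$(v-\theta)^2\le2v/T^2\le\gamma\,v(1-v)$.
\end{proof}

\subsection{Two Groups}

We describe the inequalities that enforce $q_1\ge\tau q_2$. The system
$S(J,\tau,2)$ consists of these and of their copies with the groups exchanged.
Define
\[
U=N_1+\tau N_2,\quad V=D_2+\tau D_1,\quad
\Lambda=\frac{N+abD}{a+b},\quad W=(1-\tau)H_T(D_1,D_2/\tau).
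\]
The inequalities are
\begin{gather}
a^2D\le N\le b^2D,\label{eq:c0}\\
N_1\ge a^2(D_1-W),\qquad N_2\le b^2(D_2+W),\label{eq:c1}\\
\tau U\ge\tau\Lambda-H_T(\tau\Lambda,\,V-\tau\Lambda).\label{eq:c2}
\end{gather}
Each inequality in \eqref{eq:c1} and \eqref{eq:c2} says that a linear form plus a
nonnegative multiple of $H_T$ is nonnegative. It is therefore equivalent to one
linear inequality for each $\theta\in\Theta$.

Let $\Gamma=N_1D_2-\tau N_2D_1$. If $D_1D_2>0$, then
$\Gamma=D_1D_2(q_1-\tau q_2)$. If $D_1D_2=0$, then $\Gamma=0$ and
$\viol_\tau(q)\le0$. So the $\tau$-rule implies $\Gamma\ge0$, and in parts~2
and~3 we may assume $D_1D_2>0$.

Note that $\tau D\le V\le D$. Put $W_0=(1-\tau)D_1D_2/V$. Lemma~\ref{lem:H} gives
$W_0\le W\le(1+\gamma)W_0$. Direct expansion gives
\begin{gather}
D_1-W_0=\frac{\tau D_1D}V,\qquad D_2+W_0=\frac{D_2D}V,\label{eq:id1}\\
N_1-t(D_1-W_0)=t(D_2+W_0)-N_2=\frac\Gamma V,\label{eq:id2}\\
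UV-\tau ND=(1-\tau)\Gamma.\label{eq:id3}
\end{gather}

Under \eqref{eq:c0}, the form $\Lambda$ is a chord approximation to $\sqrt{ND}$.
Indeed,
\[
0\le\sqrt t-\frac\Lambda D=\frac{(\sqrt t-a)(b-\sqrt t)}{a+b}
\le\frac{(b-a)^2}{4(a+b)} .
\]
Multiplying by $\sqrt t+\Lambda/D\le2(a+b)$ and using \eqref{eq:cell}, we get
\begin{equation}\label{eq:chord}
ND-2D^2/T^2\le\Lambda^2\le ND .
\end{equation}
In particular $0\le\tau\Lambda\le\tau D\le V$. Since
$H(\tau\Lambda,V-\tau\Lambda)=\tau\Lambda-\tau^2\Lambda^2/V\le\tau\Lambda$,
Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:sandwich}
\frac{\tau^2\Lambda^2}V-\gamma\tau\Lambda\ \le\
\tau\Lambda-H_T(\tau\Lambda,V-\tau\Lambda)\ \le\ \frac{\tau^2\Lambda^2}V .
\end{equation}

\paragraph{Proof of part 1 for $p=2$.}
Here $\Gamma\ge0$ and \eqref{eq:c0} holds. By \eqref{eq:id2}, and since
$D_1-W_0\ge0$,
\[
N_1\ge a^2(D_1-W_0)\ge a^2(D_1-W),\qquad
N_2\le b^2(D_2+W_0)\le b^2(D_2+W).
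\]
By \eqref{eq:id3} and \eqref{eq:chord}, $UV\ge\tau ND\ge\tau\Lambda^2$. So
$\tau U\ge\tau^2\Lambda^2/V$, and \eqref{eq:c2} follows from
\eqref{eq:sandwich}.

\paragraph{Proof of part 2.}
We have $W_0\le D_1$ and $\tau W_0\le D_2$. Thus \eqref{eq:c1} and
\eqref{eq:id1} give
\[
q_1\ge a^2\,\frac{\tau D}V-\gamma,\qquad
\tau q_2\le b^2\,\frac{\tau D}V+\gamma .
\]
As $\tau D\le V$ and $T\ge4$, we get
$\tau q_2-q_1\le b^2-a^2+2\gamma\le4/T$. The exchanged inequalities bound
$\tau q_1-q_2$ in the same way.

\paragraph{Proof of part 3.}
By \eqref{eq:c2}, \eqref{eq:sandwich}, \eqref{eq:chord} and $\Lambda,V\le D$,
\[
UV\ge\tau\Lambda^2-\gamma\Lambda V\ge\tau ND-6D^2/T^2 .
\]
By \eqref{eq:id3}, $(1-\tau)D_1D_2(\tau q_2-q_1)\le6D^2/T^2$. The smaller of
$D_1,D_2$ is at least $\sigma D$ and the larger is at least $D/2$, so
$D_1D_2\ge\sigma D^2/2$. This and the exchanged bound give the claim.

\subsection{Three or More Groups}

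Let $S(J,\tau,p)$ consist of $\tau a^2D_j\le N_j\le b^2D_j/\tau$ for $j\in[p]$.
The rate $t$ is a weighted average of the defined $q_j$. So the $\tau$-rule
implies $\tau t\le q_j\le t/\tau$, which proves part~1. Conversely, the system
gives $\viol_{\tau^2}(q)\le\tau(b^2-a^2)\le2/T$, which is part~4. This completes
the proof of Lemma~\ref{lem:system}.\qed

\begin{remark}[\textbf{Additive constraints}]
For a binary constraint $|q_1-q_2|\le\delta$ with $\delta\le1$, put
$W=\delta H_T(D_1,D_2)$ and impose $a^2D_j-W\le N_j\le b^2D_j+W$ for $j=1,2$. By
\eqref{eq:intro}, these inequalities hold if the constraint holds and $t\in J$.
Conversely, they imply
$|q_1-q_2|\le b^2-a^2+(1+\gamma)\delta\le\delta+4/T$. So
$\lceil4/\eps\rceil^r$ calls also suffice for additive constraints.
\end{remark}

\section{Details of Section~\ref{sec:optimal}: Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:three}}

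We reduce from 3-SAT. Accepting a literal will raise the rate of one small group
by a factor close to $1/\tau$, and lower that of another by a factor close to
$\tau$. Accepting two opposite literals will then create a ratio close to
$\tau^2$ within one attribute.

Put $t=\min\{\eta,\tau\}/2$. Choose a rational $\rho\in(\tau,1)$ with
$\rho^2<\tau^2+\eta$. Then choose a rational $\nu\in(0,1/2)$ so small that
$\nu'=6\nu/\tau^2<1$ and
\begin{equation}\label{eq:nu}
\rho(1-\nu)^2\ge\tau,\qquad\frac{\rho(\rho+\nu')}{1-\nu'}<\tau^2+\eta .
\end{equation}

\paragraph{Construction.}
Take a formula with $M$ clauses of three literals each. Let $\calX$ consist of
the $3M$ literal occurrences, each of probability $\mu(x)=\eta/(6M)$, and a point
$*$ of probability $\mu(*)=1-\eta/2$. For a classifier $f$ put $F=\Exp f(X)$.

We assemble the population from disjoint pieces. The \emph{rate} of a piece is
its fraction of labels $Y=0$, which is the same at every feature value. A
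\emph{local} piece of mass $s$ at $x$ has $X=x$, and contributes $sf(x)$ to a
denominator. A \emph{spread} piece of mass $s$ has $X$ distributed as $\mu$, and
contributes $sF$. Let $w=\nu t\eta/(25M)$ and create these blocks.
\begin{itemize}
\item For each clause, a block with a local piece of mass $w$ and rate $t$ at
each of its occurrences, and a spread piece of mass $w\nu$ and rate $0$.
\item For each occurrence $x$, a block $B_x^+$ with a local piece at $x$ of mass
$w$ and rate $t/\rho$, and a spread piece of mass $w\nu^2$ and rate $t$.
\item For each occurrence $x$, a block $B_x^-$ defined like $B_x^+$, except that
its local piece has rate $\rho t$.
\end{itemize}
At each $x\in\calX$ the blocks have total mass at most
$(18M/\eta+7M)w\mu(x)\le\nu t\mu(x)$. So we can add a remainder $R$ that makes
$\Pr[X=x]=\mu(x)$ and $\Pr[Y=0\mid X=x]=t$ for all $x$.

For each clause, create a binary attribute separating its block from everyone
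else. For each ordered pair $(x,x')$ of occurrences of opposite literals, create
an attribute with groups $B_x^+$, $B_{x'}^-$ and everyone else.

If $f\not\equiv0$, all rates are defined and the population rate is $t$. A group
containing $R$ has numerator in $[(1-\nu)tF,tF]$ and denominator in
$[(1-\nu)F,F]$. Its rate therefore lies in
\[
I=\bigl[(1-\nu)t,\ t/(1-\nu)\bigr].
\]
A clause block has rate $tS/(S+\nu F)$, where $S$ is the sum of $f$ over its
occurrences.

\paragraph{Satisfiable formulas.}
Accept $*$ and the occurrences that are true under a satisfying assignment. The
error is at most $t+\eta/2\le\eta$. Every clause has $S\ge1$, so the rate of its
block lies in $I$. For a pair $(x,x')$, at least one occurrence is rejected. If
$x'$ is rejected, the two blocks have rates in $[t,t/\rho]$. If $x$ is rejected,
they have rates in $[\rho t,t]$. So for every attribute the ratio of the smallest
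rate to the largest is at least $\rho(1-\nu)^2\ge\tau$.

\paragraph{Unsatisfiable formulas.}
Suppose $f\not\equiv0$ satisfies all the $(\tau^2+\eta)$-rules. For each clause,
$tS/(S+\nu F)\ge\tau^2t/2$, so $S\ge\tau^2\nu F/2$. Choose an occurrence $x$ in
the clause with $f(x)\ge\tau^2\nu F/6$. In $B_x^+$ and in $B_x^-$, the spread
piece supplies at most a fraction $\nu^2F/f(x)\le\nu'$ of the denominator. Hence
$B_x^+$ has rate at least $(1-\nu')t/\rho$, and $B_x^-$ has rate at most
$(\rho+\nu')t$. By \eqref{eq:nu}, no two chosen occurrences are opposite. They
therefore extend to a satisfying assignment, a contradiction. The classifier
$f\equiv0$ has error $1-t\ge1-\eta$.

\paragraph{The consequence.}
Suppose a polynomial-time algorithm achieved a threshold $\tau'>\tau^2$ within
$\eps$, with error at most $\beta\cdot\OPT$. Choose $\eta$ with
$\tau'\ge\tau^2+2\eta$ and $\beta\eta<1-\eta$, and take the constant
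$\eps=\eta t$. For a satisfiable formula the output is nonzero. Its largest rate
in each attribute is then at least $t$, so it satisfies every
$(\tau^2+\eta)$-rule. No such classifier exists for an unsatisfiable formula, so
checking the output decides 3-SAT.\qed

\subsection{Proof of Theorem~\ref{thm:calls}}

We construct $\Omega(T^r)$ feasible classifiers such that every mixture with no
dominant component is unfair. One of them is then hidden among these mixtures.

Replacing $\sigma$ by $\max\{\sigma,\eps\}$ does not change $T$, so assume
$\sigma\ge\eps$. Put $\delta=1-\tau$. For a small absolute constant $c_0$, and
then a large absolute constant $C$, set
\[
d=C\max\{\eps,\sqrt{\eps\sigma\delta}\},\qquad n=\lfloor c_0/d\rfloor,\qquad
\Delta=\min\{c_0\sigma,\ d/(128\delta)\}.
\]
For small $\eps_0$, the integer $n$ is at least $4$ and $n=\Omega(T)$.

\paragraph{The boundary of one constraint.}
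For a group $G$ and its complement, put $y=D_G/D$ and $u=N_G/N$. Then $q_G=tu/y$
and $q_{G^c}=t(1-u)/(1-y)$. With $\phi(y)=y/(\tau+\delta y)$,
\begin{equation}\label{eq:boundary}
\tau q_G-q_{G^c}=t\,(u-\phi(y))\,\frac{\tau+\delta y}{y(1-y)} .
\end{equation}
Also $u\ge y$ implies $q_G\ge q_{G^c}$. So the $\tau$-rule holds whenever
$y\le u\le\phi(y)$. On $[0,1]$ we have $y\le\phi(y)\le2y$, $\phi'\in[1/2,2]$ and
$\phi''\in[-8\delta,0]$. Let $\ell$ be the chord of $\phi$ over
$[2\sigma-\Delta,2\sigma+\Delta]$. Its slope $\ell'$ lies in $[1/2,2]$, and on
this interval
\begin{equation}\label{eq:ell}
y\le\ell(y)\le\phi(y)\le\ell(y)+4\delta\Delta^2 .
\end{equation}

For $s\in\{0,1\}$, let \emph{metric $s$} be $\Pr[Y\ne s\mid\hY=s]$. Metric $1$ is
the false discovery rate and metric $0$ is the false omission rate. Let
$g(k)=1/k$ for integers $k\ne0$, and $g(0)=0$.

\begin{lemma}\label{lem:realize}
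There are a distribution, groups $G_{s,k}$ for $s\in\{0,1\}$ and $k\in[n]$, and
classifiers $h_i$ for $i=(i_0,i_1)\in[n]^2$, with the following statistics. For
classifier $h_i$, metric $s$ and group $G_{s,k}$,
\[
D\in[1/3,2/3],\qquad t=1/3+i_sd,\qquad y=2\sigma+\Delta g(i_s-k),\qquad
u=\ell(y).
\]
\end{lemma}

\begin{proof}
Let $Y$ be uniform. For $s\in\{0,1\}$, draw $\xi^s\in\{\pm1\}$, $x^s\in[0,1]$ and
$\psi^s\in[0,2\pi]$ uniformly, all independently. Let $X$ consist of $Y$ and
these variables. Define
\[
A_j^s=\sin(2\pi jx^s+\psi^s),\qquad B_k^s=(1-2x^s)\cos(2\pi kx^s+\psi^s).
\]
These have mean zero and absolute value at most $1$, and
\[
\Exp[A_j^sB_k^s]=\frac12\int_0^1(1-2x)\sin(2\pi(j-k)x)\,dx=\frac{g(j-k)}{2\pi}.
\]
Put $z_1=\ell(2\sigma)$ and $z_0=(6\sigma-z_1)/2$. Both lie in
$[\sigma,4\sigma]$. For a given $s$, write $e=\mathbf 1[Y\ne s]$. Define group
membership by
\[
\Pr[G_{s,k}\mid X]=z_e\bigl(1+(\xi^s+B_k^s)/2\bigr)\in[0,8\sigma].
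\]

Fix $i$ and write $t^{(s)}=1/3+i_sd$. The two population rates take these values
if $\Pr[\hY=1\mid Y]=p(Y)$, where
\[
p(1)=2P(1-t^{(1)}),\qquad p(0)=2Pt^{(1)},\qquad
P=\frac{1/2-t^{(0)}}{1-t^{(0)}-t^{(1)}} .
\]
In that case $\Pr[\hY=1]=P$. For small $c_0$ we have $P\in[1/3,2/3]$ and
$p(Y)\in[1/4,3/4]$.

To obtain the required $y$ and $u$, we need $\Pr[G_{s,k}\mid\hY=s,Y]$ to equal
$u$ when $e=1$, and $(y-t^{(s)}u)/(1-t^{(s)})$ when $e=0$. Both targets are
affine in $g(i_s-k)$. Since $|t^{(s)}-1/3|\le c_0$ and $\Delta\le c_0\sigma$,
they have the form
\[
z_e\bigl(1+\alpha+\alpha'g(i_s-k)\bigr),\qquad|\alpha|,|\alpha'|=O(c_0),
\]
where $\alpha$ and $\alpha'$ depend on $(i_s,e)$ but not on $k$. With these
coefficients put $R^s=2\alpha\xi^s+4\pi\alpha'A^s_{i_s}$, and define
\[
h_i(X)=p(Y)+p(Y)R^1-(1-p(Y))R^0 .
\]
For small $c_0$ we have $|R^s|\le1/4$, so $h_i(X)\in[0,1]$. Also
$\Exp[h_i\mid Y]=p(Y)$. Given $Y$, the variable $R^{1-s}$ has mean zero and is
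independent of the variables with index $s$. Hence
\[
\Pr[G_{s,k}\mid\hY=s,Y]
=z_e\,\Exp\bigl[(1+R^s)\bigl(1+(\xi^s+B_k^s)/2\bigr)\mid Y\bigr]
=z_e\bigl(1+\alpha+\alpha'g(i_s-k)\bigr).\qedhere
\]
\end{proof}

If $r=2$, impose the $\tau$-rule for metric $s$ on each partition
$(G_{s,k},G_{s,k}^c)$. If $r=1$, impose it only for $s=1$, and keep only the
classifiers with $i_0=1$. In both cases we have $n^r$ classifiers $h_i$, each
feasible by \eqref{eq:ell}. Every mixture of them has all shares $y$ in
$[\sigma,3\sigma]$, and so is $\sigma$-balanced. Let
\[
K=\Bigl\{\sum_iw_ih_i:\ \sum_iw_i=1,\ 0\le w_i\le1/2\Bigr\}.
\]

\paragraph{Every member of $K$ is unfair.}
Fix such weights $w$. For each $s$, draw $i$ with probability proportional to
$w_iD(h_i)$, where $D$ refers to metric $s$, and let $I_s$ be its coordinate
$i_s$. This reweighting lowers the probability of any event by at most a factor
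of $2$. If both $I_0$ and $I_1$ had a value of probability above $7/8$, a union
bound would give some $w_i>1/2$. So for some $s$, the variable $I=I_s$ has no
such value. When $r=1$, this $s$ is necessarily $1$.

Let $k\in[n]$ be an integer nearest to $\Exp I$. If $I\ne k$, then
$(I-\Exp I)/(I-k)\ge1/2$. Therefore
\[
\Cov\bigl(I,g(I-k)\bigr)\ge\tfrac12\Pr[I\ne k]\ge1/16 .
\]
Let $t_I,y_I,u_I$ be the values in Lemma~\ref{lem:realize} for $G_{s,k}$. The
mixture has $t=\Exp t_I\le1/2$, $y=\Exp y_I$ and
\[
tu=\Exp[t_Iu_I]=t\,\ell(y)+\ell'd\Delta\,\Cov\bigl(I,g(I-k)\bigr).
\]
By \eqref{eq:ell} and the choice of $\Delta$,
\[
t(u-\phi(y))\ge d\Delta/32-2\delta\Delta^2\ge d\Delta/64 .
\]
By \eqref{eq:boundary}, the violation is at least $d\Delta/(384\sigma)$. This is
at least $\eps\min\{c_0C,\,C^2/128\}/384$, which exceeds $2\eps$ for large $C$.

\paragraph{Hiding one classifier.}
Let $\calF_i=\mathrm{conv}(K\cup\{h_i\})$. A convex set disjoint from $K$ meets
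at most one $\calF_i$. Indeed, suppose it contains $f=(1-\theta)v+\theta h_i$ and
$f'=(1-\theta')v'+\theta'h_j$, where $i\ne j$ and $v,v'\in K$. Then
$\theta,\theta'>0$. The point $(\theta'f+\theta f')/(\theta+\theta')$ is a convex
combination of $v$, $v'$ and $(h_i+h_j)/2$. So it lies in $K$, a contradiction.

For each Lin-Fair program, fix a default answer that is correct for the class
$K$. The oracle for $\calF_i$ gives this answer whenever it is correct for
$\calF_i$. Consider the classifiers that satisfy the inequalities of the program
and have strictly smaller error than the default answer, where ``infeasible''
counts as infinite error. They form a convex set disjoint from $K$. So the
default answer is correct for all but at most one $i$.

Suppose the reduction makes at most $Q$ calls. Fix its random choices and run it
with default answers, for at most $Q$ calls. For all but $Q$ indices $i$, this is
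also its run on $\calF_i$. An output in $K$ is unfair, and an output outside $K$
belongs to at most one $\calF_i$. So the reduction succeeds for at most $Q+1$
indices. Averaging over its random choices gives $Q+1\ge n^r/2$.\qed

\section{Conclusion and Discussion}

For binary attributes, the cost of non-convex fairness constraints is governed by
the number of distinct metrics, and the number of subproblems does not depend on
the number of attributes. We determined this number up to a constant factor for
the false discovery and false omission rates. For attributes with more values,
$\tau^2$ is the best threshold achievable in polynomial time unless
$\mathrm P=\mathrm{NP}$.

Some questions remain. The hard instances of Theorem~\ref{thm:three} have small
groups whose membership the classifier cannot see, so better thresholds may be
possible for large or observed groups. Theorem~\ref{thm:calls} concerns general
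classes $\calF$, and explicit instances might admit a smaller power of $1/\eps$.
Our results are theoretical, and an empirical comparison is left for future
work.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Take a formula on $k$ variables with three literals per clause. Below, $\poly$
denotes a polynomial in its length.

\paragraph{One quadratic equation.}
Following the idea of \cite{Matsui}, consider the polytope in variables
$x_i\in[0,1]$ and $y_{ij}$, $i<j$, defined by
\[
\max\{0,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}
\]
and by requiring the literal values ($x_i$ or $1-x_i$) in each clause to sum to
at least $1$. It contains the point with all $x_i=1/2$ and $y_{ij}=1/4$. Put
\[
s=\sum_i8^{-i}x_i,\qquad s'=\sum_i8^{-2i}x_i+2\sum_{i<j}8^{-i-j}y_{ij}.
\]
On the polytope, $|y_{ij}-x_ix_j|\le\min\{x_i,1-x_i\}\le2x_i(1-x_i)$. Hence
\[
s'-s^2\ge\frac37\sum_i8^{-2i}x_i(1-x_i).
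\]
A satisfying assignment gives a point with $s'=s^2$. If the formula is
unsatisfiable, every point has some $x_i\in[1/4,3/4]$, since otherwise rounding
would satisfy every clause. Then $s'-s^2\ge8^{-2k-2}$ throughout the polytope.

Put $\xi=1/2+s$ and $\xi'=1/4+s+s'$. Then $\xi'-\xi^2=s'-s^2$, and $\xi<1$ on the
polytope. Add slack variables, including one that makes the sum of all variables
constant, and rescale. The polytope becomes
\[
\mathcal P=\{z\ge0:\ \|z\|_1=1,\ Lz=0\}
\]
for a rational matrix $L$. The functions $\xi$ and $\xi'$ become linear forms in
$z$, and every coefficient $\xi_v$ of $\xi$ is positive.

\paragraph{The classification instance.}
Let $\calX$ be the set of coordinates of $z$. Put $\Pr[X=v,Y=1]=c$ and
$\Pr[X=v,Y=0]=c\,\xi_v$, where $c$ normalizes. For a pair $(a,b)$ of linear
forms, define a binary attribute through a group $G$ with
\[
\Pr[X=v,Y=0,G]=c\,\xi_v/2+\nu a_v,\qquad\Pr[X=v,Y=1,G]=c/2+\nu b_v .
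\]
Use the pair $(\xi',\xi)$, and the pair $(a,0)$ for each row $a$ of $L$. Take
$\nu=2^{-\poly}$ small enough that all probabilities $\Pr[G\mid X,Y]$ lie in
$(0,1)$. Generate all attributes by comparing these probabilities with a single
uniform variable, so that the joint distribution has polynomial support. Impose
false discovery parity with $\tau=1$ on each attribute.

For $f\not\equiv0$ put $z=f/\|f\|_1$. The population rate satisfies
$t/(1-t)=\xi(z)$, and therefore
\begin{equation}\label{eq:matsui}
D_G(q_G-t)=(1-t)\,\nu\,\|f\|_1\,\bigl(a(z)-\xi(z)b(z)\bigr).
\end{equation}

If the formula is satisfiable, take $f=z\in\mathcal P$ with $\xi'(z)=\xi(z)^2$.
It is feasible by \eqref{eq:matsui}, and
$\err(f)-\err(0)=c(\xi(z)-1)<0$. So the algorithm must return a nonzero
classifier.

Now let the formula be unsatisfiable, and suppose $f\not\equiv0$ has all
violations at most $\eps$. Then $|q_G-t|\le\eps$, $D_G\le\|f\|_1$ and
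$1-t\ge2^{-\poly}$. So \eqref{eq:matsui} bounds $\|Lz\|_\infty$ and
$|\xi'(z)-\xi(z)^2|$ by $2^{\poly}\eps$. Hoffman's bound~\cite{Hoffman}, with
Cramer's rule, says that a point violating each constraint of a nonempty rational
polyhedron by at most $\theta$ lies within $2^{B^{O(1)}}\theta$ of it, where $B$
is the encoding length. Thus $z$ is within $2^{\poly}\eps$ of $\mathcal P$. The
function $\xi'-\xi^2$ is $2^{\poly}$-Lipschitz on the simplex and is at least
$8^{-2k-2}$ on $\mathcal P$. For a suitable $\eps=2^{-\poly}$ this is a
contradiction. So the algorithm must return the feasible classifier $f\equiv0$,
and its output decides 3-SAT.\qed

\end{document}
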